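# Local Regression with Signature Metrics Is Slowest at Smooth Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise minimax risk of $\beta$-Hölder regression in the signature metric when the $M$ inputs are time-augmented Brownian paths. Bayer, Gogolashvili and Pelizzari obtained the rate $(\log M)^{-\zeta}$, for any $\zeta<\beta/6$, for the Nadaraya–Watson estimator at Cameron–Martin paths. We raise the exponent to $\beta$ and show that no estimator does better at a piecewise linear path. Our main result is that smoothness of the query path alone forces this worst case. The minimax risk is $(\log M)^{-\beta+o(1)}$ at every real-analytic path, and the best exponent is exactly $\beta$ whenever $\log^+\|x^{(k)}\|_\infty=o(k\log^2k)$. This condition is sharp: with $O$ in place of $o$, we construct paths at which the exponent is arbitrarily large.

**Contents.** 1 Introduction · 2 Notations and Background · 3 Pointwise rates with signatures · 4 Application · 5 Conclusion · A Convergence Guarantee · B Lower bounds · C Construction of fast paths

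## 1 Introduction

A local estimator predicts the response at a path by averaging the responses at nearby training paths. Its accuracy depends on how often a training path lands near the query. For Brownian inputs and the usual norms this is exponentially rare, and the rates are logarithmic. The distance between signatures is much weaker than these norms, so one may hope that it removes the obstacle.

Bayer, Gogolashvili and Pelizzari (2025), henceforth BGP, introduced this method and proved two pointwise rates for it. For the truncated distance they obtain polynomial rates, assuming that the truncated signature has a density bounded below. For the full distance, Brownian inputs and Cameron–Martin queries, they obtain $(\log M)^{-\beta(1/2-\alpha)}$ with $\alpha\in(1/3,1/2)$, using the small-ball estimates of Salkeld (2022). Later statistical work treats linear signature models (Horvath et al., 2026) and kernel ridge regression (Bayer and Kellermann, 2026). We know of no earlier pointwise lower bound for the signature distance.

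The link between small balls and risk is classical in functional regression (Ferraty and Vieu, 2006; Mas, 2012), so the difficulty lies in the small balls themselves. Without a time coordinate, the truncated Brownian signature has a positive density (Kusuoka and Stroock, 1987; Baudoin et al., 2020). Time acts as a drift, and a drift can make a hypoelliptic density vanish (Ben Arous and Léandre, 1991). These results concern a fixed finite dimension. To treat a general smooth path we need a number of levels that grows as the ball shrinks.

Several of our tools have familiar ancestors. The upper bound adapts the error analysis of the Milstein scheme, and the martingale step in the lower bound is a relative of the lemma of Norris (1986). The search for a function that almost vanishes along a smooth curve follows the auxiliary-function method of Diophantine geometry (Bombieri and Pila, 1989). We find that function from an operator form of the Goursat equation of Salvi et al. (2021). Our construction uses the log-determinant potential known from linear bandits (Abbasi-Yadkori et al., 2011).

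**Contributions.** (i) We prove the rate $(\log M)^{-\beta}$ at every Cameron–Martin path. (ii) We show that it is the exact minimax order at piecewise linear paths, also for truncated distances of high enough level. (iii) We show that the exponent $\beta$ is optimal at *every* sufficiently smooth path, including all Gevrey paths. (iv) We show by construction that our smoothness threshold has the right order.

Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to differential equations and time series. The proofs are in the appendices.

## 2 Notations and Background

Paths are defined on $[0,1]$ and start at $0\in\mathbb R^d$. The Cameron–Martin space $\mathcal H$ consists of those with $\dot x\in L^2$. As in BGP, we add time as the letter $0$:
$$\hat x_t=(t,x_t),\qquad S(x)_t=\mathrm{Sig}(\hat x|_{[0,t]}),\qquad S(x)=S(x)_1 .$$
Throughout, $B$ is a standard Brownian motion, its iterated integrals are Stratonovich integrals, and $\mathbf B$ is its level-two lift. We write $\|\mathbf B\|_\alpha$ for the homogeneous $\alpha$-Hölder norm. Standard facts on signatures and rough paths are taken from Friz and Victoir (2010).

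For a series $a$ indexed by words, $\|a\|$ and $|a|_1$ are the $\ell^2$ and $\ell^1$ norms of its coefficients. For the concatenation product,
$$\|a\|\le|a|_1,\qquad |ab|_1\le|a|_1|b|_1,\qquad \|ab\|\le\|a\|\,|b|_1. \tag{1}$$
If $\mathrm{len}(z)$ is the sum of the total variations of the coordinates of $z$, then level $k$ of $\mathrm{Sig}(z)$ has $\ell^1$ norm at most $\mathrm{len}(z)^k/k!$. The signature distance and the concentration function are
$$\varrho(x,y)=\|S(x)-S(y)\|,\qquad \phi_x(h)=\mathbb P[\varrho(B,x)\le h].$$
Keeping only the levels up to $N$ gives $\varrho_N\le\varrho$ and $\phi^N_x\ge\phi_x$.

Fix $\beta\in(0,1]$. Let $\mathcal F_\beta$ be the class of functions on geometric rough paths with $|F|\le1$ and $|F(y)-F(y')|\le\varrho(y,y')^\beta$. We observe $M$ independent copies of $(B,Y)$, where $|Y|\le1$ and $\mathbb E[Y|B]=F(B)$. The pointwise minimax risk is
$$\mathcal R_M(x)=\inf_{\tilde F}\sup\mathbb E|\tilde F-F(x)|,$$
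where the supremum runs over all such models with $F\in\mathcal F_\beta$. The Nadaraya–Watson estimator is
$$\widehat F(x)=\frac{\sum_iY^{(i)}K(\varrho(x,B^{(i)})/h)}{\sum_iK(\varrho(x,B^{(i)})/h)},\qquad c1_{[0,1]}\le K\le C1_{[0,1]},$$
with $0/0=0$. We measure rates by two exponents:
$$\zeta(x)=\sup\{\zeta\ge0:\mathcal R_M(x)=O((\log M)^{-\zeta})\},$$
$$\gamma(x)=\inf\{\gamma>0:\phi_x(h)\ge\exp(-h^{-\gamma})\text{ for all small }h\}.$$

**Lemma 1.** *Let $0<h\le1$.*

*(a) $\mathbb E|\widehat F(x)-F(x)|\le h^\beta+C(M\phi_x(h))^{-1/2}$.*

*(b) If $\phi_x(h)\le1/(2M)$, then $\mathcal R_M(x)\ge h^\beta/2$, even for noiseless responses.*

*Consequently $\zeta(x)=\beta/\gamma(x)$. The same holds with $\varrho_N$ in place of $\varrho$.*

This lemma is standard, and we include its proof in Appendix A. Positive constants $c,C$ may change from line to line and may depend on $x$ and $d$.

## 3 Pointwise rates with signatures

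### 3.1 Convergence at Cameron–Martin paths

**Theorem 2.** *For every $x\in\mathcal H$ there is $C$ such that $\phi_x(h)\ge\exp(-C/h)$ for all small $h$. With $h=2C/\log M$, the Nadaraya–Watson estimator has risk $O((\log M)^{-\beta})$ at $x$.*

The proof is in Appendix A.

**Remark.** Section 3.3 of BGP is formulated without the time coordinate, and for Brownian motion stopped when its rough path norm becomes large. Theorem 2 covers that setting too. Deleting the time letter decreases distances, and stopping is treated at the end of Appendix A. The exponent thus improves by a factor of more than six.

### 3.2 Paths that satisfy a relation

Our lower bounds use only time and the first coordinate of $x$. Let $\mathfrak T$ be the Hilbert space of square-summable series in the letters $0,1$, and define
$$T:\mathfrak T\to L^2[0,1],\qquad (T\ell)(t)=\langle\ell,S(x)_t\rangle .$$
Sorting words by their last letter gives $\ell=\ell^\emptyset+(\partial_0\ell)0+(\partial_1\ell)1$, so that
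$$(T\ell)'=T\partial_0\ell+\dot x^1\,T\partial_1\ell. \tag{2}$$
A *polynomial* is a finite combination of words, and its degree is the length of its longest word. The map $T$ turns the shuffle product $\sqcup\!\sqcup$ into the pointwise product, and $\partial_1$ is a derivation for $\sqcup\!\sqcup$.

The signature records both a stochastic integral and its quadratic variation. A Brownian path near $x$ must therefore produce the Itô–Stratonovich correction with whatever quadratic variation $x$ allows.

**Lemma 3.** *For $x\in\mathcal H$ and a polynomial $\Phi$, put*
$$\mu=\Big|\frac12\int_0^1T\partial_1\Phi\,dt-\int_0^1T\Phi\,dx^1\Big|-2h\|\Phi\|,\qquad \nu=\|T\Phi\|_2^2+h\|\Phi\sqcup\!\sqcup\Phi\|.$$
*If $\mu>0$ and $2\deg\Phi+1\le N\le\infty$, then $\phi_x^N(h)\le\exp(-\mu^2/(2\nu))$.*

We call a nonzero polynomial $\ell$ with $T\ell=0$ a *relation* of $x$.

**Theorem 4.** *Suppose that $x\in\mathcal H$ has a relation of degree at most $n$, and let $4n-1\le N\le\infty$. Then $\log(1/\phi^N_x(h))\asymp1/h$ as $h\to0$, and the minimax risk at $x$ for $\varrho_N$ has exact order $(\log M)^{-\beta}$.*

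Both statements are proved in Appendix B.1.

### 3.3 Smooth paths

For a general smooth path we have no exact relation to use. It turns out that smoothness supplies good enough approximate ones. For $x\in C^\infty([0,1])$, set
$$A(x)=\limsup_{k\to\infty}\frac{\log^+\|x^{(k)}\|_\infty}{k\log^2k}.$$
Recall that $x$ is Gevrey of order $s\ge1$ if $\|x^{(k)}\|_\infty\le C^k(k!)^s$ for all $k\ge1$. The case $s=1$ is real-analyticity. Every Gevrey path has $A(x)=0$.

**Theorem 5.** *(a) If $A(x)=0$, then $\zeta(x)=\beta$. If $0<A(x)<\infty$, then*
$$\beta\le\zeta(x)\le\beta\coth\frac1{4A(x)}\le\beta\,(1+4A(x)).$$

*(b) If $x$ is Gevrey of order $s$, then*
$$\phi_x(h)\le\exp\big(-h^{-1/(2\lfloor s\rfloor-1)+o(1)}\big),\qquad \mathcal R_M(x)\ge(\log M)^{-(2\lfloor s\rfloor-1)\beta-o(1)}.$$
*In particular, for $s<2$, and hence at every real-analytic path,*
$$\phi_x(h)=\exp(-h^{-1+o(1)}),\qquad \mathcal R_M(x)=(\log M)^{-\beta+o(1)}.$$

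Part (a) bounds the risk from below along a sequence of sample sizes, while part (b) does so for all large $M$.

**Remark.** The proof in Appendix B.2 counts the number $\mathcal N(\lambda)$ of singular values of $T$ that are at least $e^{-\lambda}$. If $\gamma(x)<1$, Lemma 3 excludes approximate relations. A determinant comparison then gives $\mathcal N(q\lambda)\ge\lambda^{1-o(1)}\mathcal N(\lambda)$ for a fixed $q$, and so $\log\mathcal N(\lambda)\ge c\log^2\lambda$. Smoothness gives $\log\mathcal N(\lambda)\le(A(x)+o(1))\log^2\lambda$.

### 3.4 Sharpness of the threshold

**Theorem 6.** *For every $d\ge1$ and every integer $m\ge2$ there is a smooth path $x$ with*
$$A(x)\le(9m+1)(m+5)\qquad\text{and}\qquad\phi_x(h)\ge\exp(-Ch^{-40/m})\ \text{ for all small }h.$$
*At this path the Nadaraya–Watson estimator attains the rate $(\log M)^{-\beta m/40}$.*

The construction is in Appendix C. Thus $\log^+\|x^{(k)}\|_\infty=o(k\log^2k)$ forces $\zeta(x)=\beta$, whereas $O(k\log^2k)$ allows arbitrarily large finite exponents. Quantitatively, for all $A\ge0$,
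$$c\beta\,(1+\sqrt A)\le\sup_{A(x)\le A}\zeta(x)\le\beta\,(1+4A). \tag{3}$$

## 4 Application

### 4.1 Solution maps of SDEs

The rate of Theorem 2 is already optimal for local averaging on one explicit equation. Take $d=1$ and
$$dZ^1=dB,\qquad dZ^2=\tfrac12(Z^1)^2dt,\qquad Z_0=0.$$
Then $Z^2_1=\langle110,S(B)\rangle$, so $F=\min(Z_1^2,1)$ lies in $\mathcal F_1$ and vanishes at the zero path. Classically, $\log\mathbb P[\int_0^1B_t^2dt\le\varepsilon]\sim-1/(8\varepsilon)$ (Li and Shao, 2001). Hence, with probability tending to one, every convex combination of the $M$ noiseless responses is at least $(1-o(1))/(16\log M)$. No choice of kernel, bandwidth or robust normalization of the signature avoids this.

### 4.2 Interpolated time series

Let $x$ be piecewise linear with $L$ pieces. The $2^{n+1}-1$ words of length at most $n$ are sent by $T$ to continuous piecewise polynomials of degree at most $n$, which form a space of dimension $nL+1$. So $x$ has a relation as soon as $2^{n+1}-1>nL+1$. Theorem 4 therefore applies from level $N=(4+o(1))\log_2L$, and from level $3$ for a straight line.

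In particular, the polynomial small-ball bound that Section 3.2 of BGP derives from its density assumption fails for time-augmented Brownian motion at every level $N\ge3$.

## 5 Conclusion

The best logarithmic exponent valid on the whole Cameron–Martin space is $\beta$, and no sufficiently smooth query path allows a better one.

Our lower bounds rely on the time coordinate. They concern fixed queries in a set of Wiener measure zero, so they do not bound the risk at a random Brownian query. We leave open the gap between $\sqrt A$ and $A$ in (3), and whether $\zeta(x)>\beta$ can occur with arbitrarily small $A(x)>0$.

## Appendix A. Convergence Guarantee

**Proof of Lemma 1.** (a) Let $Z$ be the number of inputs in the ball. If $Z\ge1$, then given the inputs the bias is at most $h^\beta$ and the variance is at most $C/Z$. If $Z=0$, the error is at most $1$. Now use $\mathbb E(1+Z)^{-1}\le(M\phi_x(h))^{-1}$.

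(b) The functions $\pm(h-\varrho(\cdot,x))_+^\beta$ lie in $\mathcal F_\beta$ and differ by $2h^\beta$ at $x$. With probability at least $1/2$ no input is in the ball, and then they produce the same noiseless data.

For $\gamma>\gamma(x)$, part (a) with $h=(\frac12\log M)^{-1/\gamma}$ gives $\zeta(x)\ge\beta/\gamma$. For $\gamma<\gamma(x)$, there are arbitrarily small $h$ with $\phi_x(h)<\exp(-h^{-\gamma})$. Part (b) with $M=\lfloor\frac12\exp(h^{-\gamma})\rfloor$ then gives $\zeta(x)\le\beta/\gamma$. ∎

For $u\in\mathcal H$ and any event $E$, the Cameron–Martin formula and Cauchy–Schwarz give
$$\mathbb P[B\in E]\ge e^{-\|\dot u\|_2^2}\,\mathbb P[u+B\in E]^2. \tag{4}$$

**Proof of Theorem 2.** We confine $B$ and its Lévy area at $n$ grid points, and show that the signature then moves by only $O(1/n)$.

**Change of measure.** Let $n$ be large, $\tau=1/n$ and $I_i=[(i-1)\tau,i\tau]$. Call the increment path of $B$ on $I_i$ the $i$-th *piece*. Let $\mathscr F_i$ be generated by the first $i$ pieces, and put $g_i=\mathbf B_{0,i\tau}$.

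On the free step-two group, $\mathbf B_{0,\tau}$ has a continuous, strictly positive density $p_\tau$ with respect to Haar measure $|\cdot|$ (Kusuoka and Stroock, 1987). Let $D(r)$ be the Carnot–Carathéodory ball of radius $r$. By scaling, $|D(\sqrt\tau)|\,p_\tau\ge c$ on $D(2\sqrt\tau)$. Put $D_i=D(\sqrt\tau)$ for $i<n$ and $D_n=D(\tau)$, and define
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{i=1}^n\frac{1_{D_i}(g_i)}{|D_i|\,p_\tau(g_{i-1}^{-1}g_i)}\le C^n .$$
Under $\mathbb Q$ the $g_i$ are independent and uniform on $D_i$, and given them the pieces are independent bridges. This has three consequences.

1. $\mathbb Q$ is invariant under $B\mapsto-B$.
2. The pair formed by $g_{i-1}$ and the $i$-th piece is independent of $\mathscr F_{i-2}$.
3. Each piece has density at most $C$ with respect to its Wiener law. For $i<n$ this holds even conditionally on $\mathscr F_{i-1}$. For $i=n$ it follows by averaging over the uniform $g_{n-1}$.

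**Local errors.** Let $l_i=\mathrm{len}(\hat x|_{I_i})$. Then $l_i\ge\tau$, $\sum l_i\le C$ and $\sum l_i^2\le C\tau$. Let $X_i$ and $S_i$ be the signatures on $I_i$ of $(t,x)$ and $(t,x+B)$. Let $G_i$ be the exponential, in the full tensor algebra, of the step-two logarithm of $g_i$. Define $R_i$ by
$$G_{i-1}S_iG_i^{-1}=X_i+R_i .$$

An iterated integral on $I_i$ with $j$ differentials of $B$ and $k$ differentials of $\hat x$ has $L^4(\mathbb P)$ norm at most $(C\sqrt\tau)^jl_i^k$. This follows by induction from the Minkowski and Burkholder inequalities, after conversion to Itô form. Level $j$ of $G_i^{\pm1}$ has $\ell^1$ norm at most $(C\sqrt\tau)^j$.

Expand $G_{i-1}S_iG_i^{-1}$ by its degree $j$ in $B$ and its degree $k$ in $\hat x$. The terms with $j=0$ sum to $X_i$. The terms with $k=0$ and $j\in\{1,2\}$ vanish by Chen's identity. The terms with odd $j$ have mean zero by property 1. Summing geometric series and using property 3 and $l_i\ge\tau$, we get
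$$(\mathbb E_{\mathbb Q}|R_i|_1^4)^{1/4}\le C\sqrt\tau\,l_i,\qquad |\mathbb E_{\mathbb Q}R_i|_1\le C\tau l_i. \tag{5}$$
For $i<n$ the first bound also holds conditionally on $\mathscr F_{i-1}$.

**Summation.** Let $P_k=\prod_{i\le k}(X_i+R_i)$ and $\pi=\max_k(\mathbb E_{\mathbb Q}\|P_k\|^2)^{1/2}<\infty$. Then
$$P_k-X_1\cdots X_k=\sum_{i\le k}P_{i-1}R_i\,X_{i+1}\cdots X_k .$$
With $P_{-1}=P_0=X_0=1$ and $R_0=0$, split
$$P_{i-1}R_i=P_{i-2}X_{i-1}(R_i-\mathbb E_{\mathbb Q}R_i)+P_{i-2}X_{i-1}\mathbb E_{\mathbb Q}R_i+P_{i-2}R_{i-1}R_i .$$
By property 2, the first terms are martingale differences along even $i$, and also along odd $i$. For the third terms we use Cauchy–Schwarz conditionally on $\mathscr F_{i-2}$. By (1) and (5), the $L^2(\mathbb Q)$ norm of $\|P_k-X_1\cdots X_k\|$ is at most
$$C\pi\Big[\big(\tau\textstyle\sum l_i^2\big)^{1/2}+\tau\sum l_i+\tau\sum l_{i-1}l_i\Big]\le C\pi\tau .$$
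Thus $\pi\le C+C\pi\tau$, and so $\pi\le C$ for large $n$.

Since $S(x+B)=P_nG_n$ and $|G_n-1|_1\le C\tau$, Markov's inequality gives $\mathbb Q[\varrho(x+B,x)\le C\tau]\ge1/2$. The density bound and (4) yield $\phi_x(C/n)\ge e^{-Cn}$. Lemma 1 gives the rate. ∎

**A by-product.** Fix $\alpha\in(1/3,1/2)$ and $0<\theta<1/2-\alpha$. By property 3, scaling and the Gaussian tail of $\|\mathbf B\|_\alpha$, all pieces have $\alpha$-Hölder norm at most $\tau^\theta$ with $\mathbb Q$-probability tending to one. On this event $\mathbf B_{0,t}\in D(2\tau^{\theta+\alpha})$ for all $t$. Treating $|t-s|\le\tau$ and $|t-s|>\tau$ separately gives $\|\mathbf B\|_\alpha\le C\tau^\theta$.

By continuity of translation, the lift of $x+B$ is then close to that of $x$. So Theorem 2 survives stopping at any level above the rough path norm of $x$. The choice $\alpha=3/8$, $\theta=1/10$ also gives a weak form of the estimate of Salkeld (2022):
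$$\mathbb P[\|\mathbf B\|_{3/8}\le\varepsilon]\ge\exp(-C\varepsilon^{-10})\quad\text{for small }\varepsilon. \tag{6}$$

## Appendix B. Lower bounds

### B.1 Proofs for Section 3.2

**Proof of Lemma 3.** The Itô integral $\int_0^1\langle\Phi,S(B)_t\rangle\,dB^1_t$ and its quadratic variation are
$$\big\langle\Phi1-\tfrac12(\partial_1\Phi)0,\,S(B)\big\rangle\qquad\text{and}\qquad\big\langle(\Phi\sqcup\!\sqcup\Phi)0,\,S(B)\big\rangle .$$
Compare them with the same functionals of $S(x)$. On $\{\varrho_N(B,x)\le h\}$, the integral has a fixed sign and modulus at least $\mu$, and its quadratic variation is at most $\nu$. The exponential martingale inequality finishes the proof. ∎

**Proof of Theorem 4.** Let $\ell$ be a relation of least degree. Suppose that $T\partial_1\ell=0$. Then $T\partial_0\ell=0$ by (2), and minimality forces $\partial_0\ell=\partial_1\ell=0$. This makes $\ell$ a nonzero constant, which is impossible. Hence $T\partial_1\ell\ne0$.

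Take $\Phi=\ell\sqcup\!\sqcup\partial_1\ell$, which has degree at most $2n-1$. Then $T\Phi=0$ and $T\partial_1\Phi=(T\partial_1\ell)^2$. For small $h$, Lemma 3 applies with $\mu\ge c$ and $\nu\le Ch$, so $\phi_x^N(h)\le e^{-c/h}$. Theorem 2 and Lemma 1 give the rest. ∎

### B.2 Proof of Theorem 5

We may assume $d=1$, since discarding coordinates decreases $\varrho$ and $A(x)$. Let $A=A(x)<\infty$, and put
$$R(r)=\max_{1\le k\le r}\big(\sup_t|\hat x^{(k)}_t|_1/k!\big)^{1/k}\ge1 .$$
Then $\log R(r)\le(A+o(1))\log^2r$. In the Gevrey case, $R(r)\le Cr^{s-1}$. The operator $T$ is Hilbert–Schmidt. Let $s_j(T)$ be its singular values, and let $\mathcal N(\lambda)$ count those that are at least $e^{-\lambda}$.

**Lemma 7.** *With $D_r=C(rR(r))^3$ and $C$ large, all integers $r\ge1$ and all $\ell\in\mathfrak T$ satisfy*
$$\|T\ell\|_\infty+\|(T\ell)'\|_\infty\le D_r\big(\|T\ell\|_2+e^{-r}\|\ell\|\big). \tag{7}$$
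*For large $\lambda$,*
$$c\lambda/\log\lambda\le\mathcal N(\lambda)\le C\lambda R(\lceil2\lambda\rceil). \tag{8}$$

**Proof.** Write $R=R(r)$, and let $\sigma_k$ be the Taylor coefficients of $t\mapsto S(x)_t$ at any point. The equation $S'=S\hat x'$ gives $|\sigma_k|_1\le\sum_{j=1}^kR^j|\sigma_{k-j}|_1$ for $k\le r$. Hence $|\sigma_k|_1\le C(2R)^k$.

Divide $[0,1]$ into intervals of length $\delta=1/\lceil2eR\rceil$. On each, let $P$ be the Taylor polynomial of $T\ell$ of degree $r-1$ at the left endpoint. Then
$$|T\ell-P|\le Ce^{-r}\|\ell\|,\qquad |(T\ell)'-P'|\le Cr\delta^{-1}e^{-r}\|\ell\|.$$
On such an interval the Nikolskii and Markov inequalities read $\|P\|_\infty\le r\delta^{-1/2}\|P\|_2$ and $\|P'\|_\infty\le2r^2\delta^{-1}\|P\|_\infty$. This proves (7).

The map $\ell\mapsto P$ is linear and has rank at most $r/\delta$. Taking $r=\lceil2\lambda\rceil$ gives the upper bound in (8).

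For $\ell=\sum_{k\le n}\ell_k0^k$ we have $T\ell=\sum\ell_kt^k/k!$. The same two inequalities give $|\ell_k|\le(n+1)(2n^2)^n\|T\ell\|_2$. Hence $s_{n+1}(T)\ge e^{-Cn\log n}$, which gives the lower bound in (8). ∎

The next lemma produces an approximate relation whenever $\mathcal N$ grows slowly. We need $T\ell$ to be small while $T\partial_1\ell$ is not, and a dimension count alone does not ensure this.

**Lemma 8.** *Let $\lambda,\theta>0$, and let $r\ge1$ be an integer with*
$$2\theta\,\mathcal N(\lambda)>\mathcal N(r)\log(2D_r^2)+1 .$$
*Then some $\ell\in\mathfrak T$ satisfies*
$$\|\ell\|\le2e^\theta,\qquad\|T\ell\|_2\le2D_re^{\theta-r},\qquad\|T\partial_1\ell\|_2\ge e^{-\lambda}.$$

**Proof.** Put $\eta=2D_re^{-r}$, $G=TT^*$ and $T'\ell=(T\ell)'$. By (2),
$$T'T'^*=G+\dot xG\dot x,$$
where $\dot x$ acts by multiplication. With $W=(\eta^2+G)^{-1/2}\dot xT$, multiplicativity of Fredholm determinants gives
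$$\log\det(1+WW^*)=\sum_j\log\frac{\eta^2+s_j(T')^2}{\eta^2+s_j(T)^2}. \tag{9}$$

By (7) and the min-max principle, $s_j(T')\le D_r(s_j(T)+e^{-r})$. So each term in (9) is at most $\log(2D_r^2)$.

On the orthogonal complement of the first $\mathcal N(r)$ right singular vectors of $T$, (7) gives $\|T'\ell\|_\infty\le\eta\|\ell\|$. The squared Hilbert–Schmidt norm of this restriction is the integral over $t$ of the squared norm of the functional $\ell\mapsto(T'\ell)(t)$, so it is at most $\eta^2$. Therefore $\sum_{j>\mathcal N(r)}s_j(T')^2\le\eta^2$, and
$$\log\det(1+WW^*)\le\mathcal N(r)\log(2D_r^2)+1<2\theta\,\mathcal N(\lambda).$$

Thus fewer than $\mathcal N(\lambda)$ singular values of $W$ exceed $e^\theta$. The span of the first $\mathcal N(\lambda)$ right singular vectors of $T$ therefore contains a unit vector $\ell_1$ with $\|W\ell_1\|_2\le e^\theta$. It satisfies $\|T\ell_1\|_2\ge e^{-\lambda}$.

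Set $g=(\eta^2+G)^{-1}\dot xT\ell_1$ and $\ell_0=-T^*g$. Then
$$\|\ell_0\|^2+\eta^2\|g\|_2^2=\|W\ell_1\|_2^2\le e^{2\theta}.$$
For $\ell=\ell_00+\ell_11$ we have $(T\ell)(0)=0$ and $(T\ell)'=\eta^2g$. Hence $\|T\ell\|_2\le\eta e^\theta$. ∎

**Lemma 9.** *Fix $0<\gamma<\gamma'$ and $p>0$ with $4p+\gamma'\le1$. Let $\Lambda$ be large and $h=e^{-\Lambda}$. If $\phi_x(h)\ge\exp(-h^{-\gamma})$, then*
$$\mathcal N\big((p+\gamma'/2)\Lambda\big)\ge\frac{\Lambda}{\log^3\Lambda}\,\mathcal N(p\Lambda).$$

**Proof.** Suppose that the conclusion fails. Take
$$\lambda=p\Lambda,\qquad r=\lfloor(p+\gamma'/2)\Lambda\rfloor,\qquad\theta=\Lambda/\sqrt{\log\Lambda}.$$
Since $\log D_r=O(\log^2\Lambda)$, Lemma 8 applies. Truncate the resulting $\ell$ at degree $n=\lceil\theta\rceil$. This changes $T\ell$ and $T\partial_1\ell$ by at most $e^\theta C^n/n!\le h$. Writing $b_j=\|T\partial_1^j\ell\|_2$ for the truncated $\ell$, we have
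$$\|\ell\|\le h^{-o(1)},\qquad b_0\le h^{p+\gamma'/2-o(1)},\qquad b_1\ge h^p/2,\qquad b_j=0\ \text{ for }j>n.$$

Fix $\gamma''\in(\gamma,\gamma')$ and put $\rho=h^{-\gamma''/2}\ge n$. Let $j$ maximize $j!\,\rho^{-j}b_j$. Since $b_1/\rho>b_0$, we have $1\le j\le n$. Maximality gives
$$b_j\ge b_1,\qquad b_{j-1}\le\frac{j\,b_j}{\rho},\qquad b_{j+1}\le\frac{\rho\,b_j}{j+1}.$$

Let $\Phi=\partial_1^{j-1}\ell\sqcup\!\sqcup\partial_1^j\ell$. By the Leibniz rule and Cauchy–Schwarz,
$$\int_0^1T\partial_1\Phi\,dt\ge b_j^2-b_{j-1}b_{j+1}\ge\frac{b_j^2}{n+1}.$$
By (7), $\|T\partial_1^j\ell\|_\infty\le2D_rb_j$, and so $\|T\Phi\|_2\le h^{-o(1)}b_j^2/\rho$.

There are fewer than $2^{n+1}$ words of length at most $n$, and the shuffle of two words $v,w$ has at most $2^{|v|+|w|}$ terms. Since $n=o(\Lambda)$, both $\|\Phi\|$ and $\|\Phi\sqcup\!\sqcup\Phi\|$ are at most $h^{-o(1)}$.

Finally, $4p+\gamma'\le1$ gives $b_j^2\ge h^{1/2}/4$ and $h\le16b_j^4/\rho^2$. Thus in Lemma 3
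$$\mu\ge\frac{b_j^2}{4(n+1)},\qquad\nu\le h^{-o(1)}\frac{b_j^4}{\rho^2}.$$
It follows that $\phi_x(h)\le\exp(-h^{-\gamma''+o(1)})$, a contradiction for large $\Lambda$. ∎

**Proof of Theorem 5.** (a) Theorem 2 gives $\gamma(x)\le1$, and if equality holds we are done. Otherwise take $\gamma(x)<\gamma<\gamma'<1$. Put $p=(1-\gamma')/4$ and $q=(1+\gamma')/(1-\gamma')$. Lemma 9 gives $\mathcal N(q\lambda)\ge\lambda^{1-o(1)}\mathcal N(\lambda)$ as $\lambda\to\infty$. Iterating and using (8),
$$\big(\tfrac12-o(1)\big)k^2\log q\le\log\mathcal N(q^k)\le(A+o(1))\,k^2\log^2q .$$
Hence $A>0$ and $\log q\ge1/(2A)$, that is, $\gamma'\ge\tanh(1/(4A))$. Let $\gamma'\downarrow\gamma(x)$ and apply Lemma 1. The last inequality in (a) is $\coth y\le1+1/y$.

(b) Let $m=\lfloor s\rfloor$ and $\gamma<\gamma'<1/(2m-1)$. Choose $p_0>0$ with $4p_0+(2m-1)\gamma'\le1$, and put $p_k=p_0+k\gamma'/2$. Suppose that $\phi_x(h)\ge\exp(-h^{-\gamma})$ for some small $h=e^{-\Lambda}$. Apply Lemma 9 at this one $h$ with $p=p_0,\dots,p_{m-1}$. With (8) this gives
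$$\Lambda^{m+1-o(1)}\le\mathcal N(p_m\Lambda)\le C\Lambda^s .$$
This is impossible for large $\Lambda$, because $m+1>s$. Lemma 1 and Theorem 2 give the remaining claims. ∎

## Appendix C. Construction of fast paths

The path will be a sum of small oscillations at separated frequencies. Each oscillation can be adjusted so as to cancel many moments of any much smaller noise. Constants now also depend on $m$.

### C.1 Matching moments

The *moments of order $k$* of a Lipschitz path $y$ are
$$\int_{0<t_1<\dots<t_k<1}t_1^{r_1}\cdots t_k^{r_k}\,dy^{i_1}_{t_1}\cdots dy^{i_k}_{t_k},$$
and their *degree* is $r_1+\dots+r_k$. Let $[y]$ be the supremum of $|\mathrm{Sig}(y|_{[s,t]})^w|^{1/|w|}$ over $s<t$ and nonempty words $w$, without time augmentation. Clearly $[y]\le\mathrm{len}(y)$.

**Lemma 10.** *Consider an integral of the above form in which $j$ differentials are coordinates of $d\xi$ and $k-j$ are coordinates of $du$. Its modulus is at most $(4[\xi])^j\,\mathrm{len}(u)^{k-j}$.*

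**Proof.** Fixing the times of the $du$ differentials factors the integral into blocks that involve only $\xi$. So it suffices to treat one block of $j$ differentials on an interval. Each weight $t^r$ is an average of indicators $1_{\{t\ge s\}}$. The $j$ thresholds cut the interval into at most $j+1$ parts. There are at most $\binom{2j}j\le4^j$ ways to distribute the ordered times among these parts. Each contributes zero or a product of signature coordinates of total length $j$. ∎

Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$, supported in $[0,1]$, whose Fourier transform is $O(e^{-c\sqrt{|\cdot|}})$. For example, take $\exp(-1/(t(1-t)))$ on $(0,1)$. For large $n$, put
$$L=n^{m+2},\qquad\kappa=\frac1{2mL},\qquad\eta=n^{-(m+5)n}.$$
A *bump* is a function $t\mapsto\chi((t-t_0)/\kappa)e_i$ with $1\le i\le d$.

**Lemma 11.** *For large $n$ there are at most $mL$ non-overlapping bumps in $[0,1]$, among them $\psi_1,\dots,\psi_L$, and a combination $\omega$ of the others with coefficients in $[-1,1]$, with the following property. Put $y_c=\int_0^\cdot(\omega+\sum_lc_l\psi_l)\,dt$. Whenever $[\xi],[\xi']\le\eta^4$, there is $c\in[-1,1]^L$ such that $y_c+\xi$ and $y_0+\xi'$ have the same moments of order at most $m$ and degree less than $n$.*

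**Proof.** Take the free associative algebra on the letters $f_{r,i}$, and set to zero all words of length above $m$ or with $\sum r\ge n$. Declare the remaining words orthonormal. Let $\mathfrak b$ be the Lie algebra generated by the letters, which has dimension at most $Cn^m$.

Put $v_i(t)=\sum_rt^rf_{r,i}$. The moments in question are the coordinates of $\Gamma(y)\in\exp\mathfrak b$, the terminal value of
$$d\Gamma_t=\Gamma_t\sum_iv_i(t)\,dy^i_t,\qquad\Gamma_0=1 .$$
For a bump $\psi$, let $z(\psi)=\int\sum_iv_i\psi^i\,dt$. Since $\omega$ will vanish on the support of $\psi_l$,
$$w_l:=\partial_{c_l}\Gamma(y_c)\big|_{c=0}\,\Gamma(y_0)^{-1}=\mathrm{Ad}_{\Gamma_t}z(\psi_l),$$
where $\Gamma_t$ is driven by $y_0$ and $t$ is any point of that support. We choose the bumps successively in the windows $[(l-1)/L,l/L]$, with $\psi_l$ last in its window. Then $w_l$ depends only on the first $l$ windows.

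**One window.** We claim that, for any past and any unit vector $P\in\mathfrak b$, the window can be filled so that $|\langle P,w_l\rangle|\ge\eta$.

Let $g$ be the value of $\Gamma_t$ at the start of the window, and put $P'=\langle P,\mathrm{Ad}_g\,\cdot\,\rangle$. The coordinates of $g$ are at most $1$ in modulus, so $a=\mathrm{Ad}_g^{-1}P$ satisfies $|a|_1\le n^C$. Also $P'(a)=1$. By the Dynkin–Specht–Wever formula, $a=\sum_w|w|^{-1}a^w\mathrm{br}(w)$, where $\mathrm{br}(w)$ is the right-nested bracket of the letters of $w$. Hence for some $k\le m$ and $i_1,\dots,i_k$, the polynomial
$$q(t_1,\dots,t_k)=P'\big([v_{i_1}(t_1),[\dots,v_{i_k}(t_k)]]\big)$$
has coefficient norm $|q|_1\ge n^{-C}$. Its total degree is less than $n$.

Let $\bar q(t)=\mathbb E\,q(t+\kappa U)$, where $U$ has independent coordinates with density $\chi/\int\chi$. Then
$$|\bar q-q|_1\le((1+\kappa)^n-1)|q|_1\le|q|_1/2 .$$
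Divide the window into $2m$ intervals of length $\kappa$, and let $t_j$ range over the $(2j-1)$-th. This defines a cube. Markov's inequality and Taylor expansion at a corner of the cube give
$$|\bar q|_1\le n^m(4n^2/\kappa)^n\sup_{\rm cube}|\bar q| .$$
Place $k$ bumps, with directions $i_1,\dots,i_k$, at a maximizing point $(t_1,\dots,t_k)$. They do not overlap, and their vectors $z_1,\dots,z_k$ satisfy
$$\big|P'([z_1,[\dots,z_k]])\big|=\big(\kappa\textstyle\int\chi\big)^k|\bar q(t)|\ge n^{-C}(8mn^{m+4})^{-n}.$$

Let the last bump be $\psi_l$, and give the others coefficients $\theta_1,\dots,\theta_{k-1}$. Then $\langle P,w_l\rangle$ is a polynomial of degree at most $m$ in $\theta$. Its coefficient of $\theta_1\cdots\theta_{k-1}$ is the bracket just estimated. By equivalence of norms on such polynomials, some $\theta\in[-1,1]^{k-1}$ gives $|\langle P,w_l\rangle|\ge\eta$ when $n$ is large.

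**All windows.** Put $\Sigma_l=\sum_{j\le l}w_jw_j^\top$, acting on $\mathfrak b$. In window $l$, take for $P$ an eigenvector of $\Sigma_{l-1}$ with least eigenvalue. Suppose that the least eigenvalue of $\Sigma_L$ is at most $\eta^2$. Then the same holds for every $\Sigma_l$, and each step multiplies $\det(\eta^2+\Sigma_l)$ by
$$1+w_l^\top(\eta^2+\Sigma_{l-1})^{-1}w_l\ge3/2 .$$
This gives
$$L\log(3/2)\le\dim\mathfrak b\cdot\log(1+n^C\eta^{-2})\le Cn^{m+1}\log n,$$
which is false for large $n$. Therefore $c\mapsto\sum c_lw_l$ has a right inverse $\Pi:\mathfrak b\to\mathbb R^L$ of norm at most $1/\eta$.

**Solving for $c$.** By Lemma 10, for $|c|\le1$,
$$H(c):=\log\big(\Gamma(y_c+\xi)\,\Gamma(y_0+\xi')^{-1}\big)=\sum_lc_lw_l+O\big(n^C(|c|^2+\eta^4)\big).$$
So the continuous map $a\mapsto a-H(\Pi a)$ sends the ball of radius $\eta^3$ in $\mathfrak b$ into itself. By Brouwer's theorem it has a fixed point $a$, and $c=\Pi a$ solves $H(c)=0$. ∎

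### C.2 Proof of Theorem 6

**The path.** Let $b=(9m+1)(m+5)$, and set
$$\lambda_j=2^j,\qquad a_j=e^{-\lambda_j},\qquad n_j=\Big\lfloor\frac{\lambda_j}{8(m+5)\log\lambda_j}\Big\rfloor,\qquad N_j=\prod_{i=1}^j\lambda_i^b .$$
For large $j$, Lemma 11 with $n=n_j$ gives a function $\omega_j$, and the corresponding $\eta_j$ satisfies $\eta_j^4\ge a_j^{1/2}$. Note that $N_j=a_j^{-o(1)}$.

Since $1/\kappa\le\lambda_j^{m+2}$, cutting the Fourier series of $\omega_j$ at frequency $\lambda_j^{m+5}$ gives a 1-periodic trigonometric polynomial $\tilde\omega_j$ with
$$\|\tilde\omega_j-\omega_j\|_\infty\le\lambda_j^C\exp(-c\lambda_j^{3/2})\le a_j .$$
For a large $j_0$, define
$$\dot x_t=\sum_{j\ge j_0}a_j\,\tilde\omega_j(N_jt).$$
The $j$-th term has frequencies at most $\Omega_j=N_j\lambda_j^{m+5}$, and $\log(2\pi\Omega_j)\le b\log^2\lambda_j$. By Bernstein's inequality,
$$\|x^{(k+1)}\|_\infty\le C\sum_j\exp(kb\log^2\lambda_j-\lambda_j).$$
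For any $\varepsilon>0$ and large $k$, the terms with $\lambda_j\ge k^{1+\varepsilon}$ are at most $e^{-\lambda_j/2}$. The others are at most $\exp((1+\varepsilon)^2bk\log^2k-\lambda_j)$. Hence $A(x)\le b$.

**Absorbing a noise.** Fix a large $j$, and write $a=a_j$, $n=n_j$ and $\delta=1/N_j$. Let $x_{<}$ be the part of $x$ with indices below $j$, and divide $[0,1]$ into cells of length $\delta$. Let $\mathcal U$ be the set of paths $u$ such that on each cell, with time rescaled to $[0,1]$, the increment of $u-x_<$ is $a\delta y_c$ for some $c\in([-1,1]\cap a^m\mathbb Z)^L$. Then $\|\dot u\|_2\le C$ and
$$|\mathcal U|\le(3a^{-m})^{LN_j}\le e^{1/a}.$$
We claim that
$$\text{for every Lipschitz }\xi\text{ with }[\xi]\le a^2\text{ there is }u\in\mathcal U\text{ with }\varrho(u+\xi,x)\le a^m. \tag{10}$$

On a cell, the increment of $x-x_<$ is $a\delta(y_0+\xi')$ with $\mathrm{len}(\xi')\le Ca\le\eta_j^4$. Also $[\xi/(a\delta)]\le aN_j\le\eta_j^4$. Apply Lemma 11 on each cell and round $c$ to the grid, which defines $u$. On each cell, Lemma 10 gives two facts about the paths $y=x-x_<$ and $y'=u+\xi-x_<$.

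- Their moments of order $k$ are at most $(Ca)^k$.
- Their moments of order at most $m$ and degree less than $n$ differ by at most $Ca^{m+1}$.

Let $E_s$, $s\in[0,1]$, be the running signature of $\hat x_<$ on the cell, and put $V_i(s)=E_se_iE_s^{-1}$. By variation of constants, the time-augmented signature of $x_<+y$ on the cell is
$$\sum_{k\ge0}\sum_{i_1,\dots,i_k}\int_{s_1<\dots<s_k}V_{i_1}(s_1)\cdots V_{i_k}(s_k)\,dy^{i_1}_{s_1}\cdots dy^{i_k}_{s_k}\;E_1, \tag{11}$$
and likewise for $y'$.

The trigonometric polynomial $\dot x_<$ is bounded by $C$ on the strip $|\mathrm{Im}\,t|\le1/\Omega_{j-1}$. So $V_i$ is holomorphic, with $|V_i|_1\le C$, on the disc of radius
$$\rho=N_j/\Omega_{j-1}\ge\lambda_j^{9m(m+5)} .$$
Its $r$-th Taylor coefficient has norm at most $C\rho^{-r}$, and $\rho^{-n}\le a^m$.

Inserting these Taylor series expands (11) in moments. For either path, the moments of order above $m$ contribute at most $Ca^{m+1}$. Those of order at most $m$ and degree at least $n$ contribute at most $Can^m\rho^{-n}$. The remaining terms differ between $y$ and $y'$ by at most $Ca^{m+1}$. So the two cell signatures differ by at most $Cn^ma^{m+1}$ in $\ell^1$.

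Each of them has $\ell^1$ norm at most $e^{C\delta}$. Chen's identity and telescoping now give $\varrho(u+\xi,x)\le CN_jn^ma^{m+1}\le a^m$, which proves (10).

**Brownian noise.** The dyadic piecewise linear interpolations $B^{[k]}$ converge almost surely to $\mathbf B$ in the $3/8$-Hölder rough path metric. By Lyons' extension theorem, $[\,\cdot\,]\le C\|\cdot\|_{3/8}$. So on $\{\|\mathbf B\|_{3/8}\le ca^2\}$, claim (10) applies to $\xi=B^{[k]}$ for all large $k$.

Since $\mathcal U$ is finite, one $u$ occurs infinitely often. The coordinates of $S(u+B^{[k]})$ converge to those of $S(u+B)$, so Fatou's lemma gives $\varrho(u+B,x)\le a^m$. By (6) and the bound on $|\mathcal U|$, some deterministic $u\in\mathcal U$ satisfies
$$\mathbb P[\varrho(u+B,x)\le a^m]\ge\exp(-Ca^{-20}).$$
Then (4) gives $\phi_x(a_j^m)\ge\exp(-Ca_j^{-20})$.

For small $h$, choose $j$ with $a_j^m\le h<a_{j-1}^m$. Since $a_j=a_{j-1}^2>h^{2/m}$, we obtain $\phi_x(h)\ge\exp(-Ch^{-40/m})$. Lemma 1(a) gives the rate. ∎
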